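# How Far Can Slivers Be Exuded?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted Delaunay reconstruction of a smooth closed $k$-manifold $\mathcal M\subset\mathbb R^d$ works by pushing the Voronoi cells of $(k+1)$-simplices away from $\mathcal M$. We determine how far they can be pushed by point sets that converge to $\mathcal M$ with vanishing weights. The limit is the smaller of the reach and a radius given by commuting dilations of the shape operators. It equals the reach for hypersurfaces. It is always at least $2/(k+2)$ times the reach, and this constant is optimal for $k\ge2$ in large codimension. The upper bound holds for all such point sets. Those that match it may lie off $\mathcal M$ by a constant times the square of their spacing. For surfaces no such offset is needed: weights alone, which may hide points, approach the limit on every sufficiently dense sample.

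## 1 Introduction

A dense sample of a manifold of dimension three or more need not have a restricted Delaunay complex homeomorphic to the manifold [18]. Cheng, Dey and Ramos [9] traced the difficulty to Voronoi cells that are dual to $(k+1)$-simplices and lie near the manifold. Adapting sliver exudation [8], they assigned weights that expel these cells from the cocones, whose size is comparable to the sample spacing. We ask how far such cells can be expelled. In particular, can they be sent all the way to the medial axis?

The question is of interest even for surfaces in $\mathbb R^3$. Their Voronoi vertices can lie close to the surface, which is why Amenta and Bern [2] keep only the poles. Later reconstruction methods use weights or perturbations to repair the complex near the manifold [5, 7]. The stability estimates used in [5] suggest that a small, dimension-dependent fraction of the reach is attainable. At larger scales, unions of balls keep the right homotopy type nearly up to the reach [17], and alpha complexes of hypersurfaces collapse to triangulations under suitable conditions [4]. We know of no earlier sharp value for the distance in question, or of an obstruction below the reach.

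Call a set *clear* for a weighted point set $\hat S$ if at most $k+1$ weighted Voronoi cells meet at each of its points. The *clearance* of $\hat S$ is the distance from $\mathcal M$ to the nearest point where $k+2$ cells meet. Call $\hat S$ an *$\varepsilon$-approximation* if its Hausdorff distance to $\mathcal M$ and all its radii are at most $\varepsilon$. The *exudation radius* is

$$\rho(\mathcal M)=\lim_{\varepsilon\to0}\ \sup\{\text{clearance of }\hat S:\ \hat S\text{ an }\varepsilon\text{-approximation}\}.$$

A *splitting* of the second fundamental form $\mathrm{II}_p$ is a finite family of linear forms $\ell_i$ on the tangent space and normal vectors $b_i$ with

$$|v|^2=\sum_i\ell_i(v)^2,\qquad \mathrm{II}_p(v,v)=\sum_i\ell_i(v)^2\,b_i .$$

The *splitting curvature* $\kappa^*(p)$ is the least possible value of $\max_i|b_i|$.

**THEOREM 1.1.** *For every smooth closed $k$-manifold $\mathcal M\subset\mathbb R^d$, $1\le k<d$,*

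$$\rho(\mathcal M)=\min\Big\{\operatorname{rch}(\mathcal M),\ \frac1{\sup_p\kappa^*(p)}\Big\}.$$

*Every clearance $r<\rho(\mathcal M)$ is attained by $O(\varepsilon)$-approximations with $O(\varepsilon^{-k})$ points, all within $O(\varepsilon^2)$ of $\mathcal M$.*

A set *can be cleared* if, for every $\varepsilon>0$, it is clear for some $\varepsilon$-approximation. Let $f$ be the local feature size.

**THEOREM 1.2.**

(i) *Let $c^*=\max\{2/(k+2),\,1/(d-k)\}$ and $0<t<1$. The set of points $p+\nu$, with $\nu$ normal at $p$ and $|\nu|\le t\,c^*f(p)$, can be cleared. Hence $\rho(\mathcal M)\ge c^*\operatorname{rch}(\mathcal M)$.*

(ii) *If $k\ge2$ and $d-k\ge(k+2)(k-1)/2$, the infimum of $\rho/\operatorname{rch}$ over all $\mathcal M$ is exactly $2/(k+2)$.*

(iii) *If the shape operators commute at each point, as they do for a hypersurface, every compact set disjoint from the medial axis can be cleared.*

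(iv) *If $d-k=2$, then $\kappa^*$ is the operator norm $\|A_1+\mathrm iA_2\|$, where $A_1,A_2$ are the shape operators of an orthonormal normal basis.*

For surfaces, the points need not leave the manifold.

**THEOREM 1.3.** *Let $k=2$ and $\eta>0$. Let $X$ be a closed $r$-neighborhood of $\mathcal M$ with $r<\rho(\mathcal M)$, or a set as in Theorem 1.2(i) or (iii). Every sufficiently dense finite $S\subset\mathcal M$ has weights, of radii at most $\eta$, for which $X$ is clear. The Voronoi cells of some points of $S$ may miss $X$.*

So a dense sample of a surface in $\mathbb R^3$ can be weighted so that *all* Voronoi vertices in a given bounded region lie near the medial axis. In $\mathbb R^4$, half the reach can always be approached, and no larger fraction can be guaranteed. Clearance by itself also implies correct reconstruction.

**THEOREM 1.4.** *Let $0<r'<r$. If $\varepsilon$ is small enough and an $\varepsilon$-approximation $\hat S$ has clearance at least $r$, then $\operatorname{Del}_X\hat S$ is the same complex for every $X$ between $\mathcal M$ and its closed $r'$-neighborhood. This complex is embedded, and the nearest point map takes it homeomorphically onto $\mathcal M$. The angles between its $k$-simplices and the nearby tangent spaces tend to zero with $\varepsilon$.*

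Consequently, $\rho(\mathcal M)$ is the limiting radius up to which a weighted alpha complex can be *equal* to a triangulation of $\mathcal M$. At any fixed larger radius, the alpha complex of every fine approximation has dimension above $k$.

We use several known ideas. A splitting is a real commuting dilation of the shape operators, in the sense of [10, 14]. The bound involving $d-k$ in Section 11 is a case of [10], and the codimension two formula is a real form of Halmos's unitary dilation. Decomposition into squares of linear forms goes back to Nash [16], and moving a skeleton off a manifold to Whitney [19]. The local lemma was used for Delaunay perturbation in [6]. Theorem 1.2(iii) is close in spirit to the power crust [3], whose vertices also leave the surface. Meshes adapted to a scalar Hessian, with control of the total crease rather than the sign of each crease, appear in [1].

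**Contents.** Section 2 fixes notation. Sections 3–7 construct point sets of large clearance. Sections 8–10 prove the upper bound and Theorem 1.4. Section 11 evaluates the splitting curvature, Section 12 treats surfaces, and Section 13 lists what remains open.

## 2 Definitions and Preliminaries

**Weighted points.** A weighted point is a center $s$ with a squared radius $w_s\ge0$. Its power at $x$ is $\Pi_s(x)=|x-s|^2-w_s$. Let $\tau(x)$ be the set of weighted points of least power at $x$. The complex $\operatorname{Del}_X\hat S$ consists of the nonempty subsets of the sets $\tau(x)$, $x\in X$. No general position is assumed. If $\hat S_n$ is an $\varepsilon_n$-approximation, $\varepsilon_n\to0$ and $x_n\to x$, then every limit of centers in $\tau(x_n)$ is a nearest point of $x$ on $\mathcal M$. We call this *localization*.

**The manifold.** Write $m=d-k$. The tangent and normal spaces are $\mathcal T_p$ and $\mathcal N_p$, and $\pi$ is the nearest point map. The medial axis is the closure of the set of points with several nearest points on $\mathcal M$. The distance to it is $f$, and $\operatorname{rch}(\mathcal M)=\min_{\mathcal M} f$. We use two facts of Federer [12, Theorems 4.8(6) and 4.18].

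- Along a normal ray from $p$, the point $p$ remains nearest at least until the ray meets the medial axis.
- The reach is at least $r$ if and only if $\operatorname{dist}(q-p,\mathcal T_p)\le|q-p|^2/2r$ for all $p,q\in\mathcal M$. Equivalently, $p$ is nearest to $p+\nu$ whenever $\nu\in\mathcal N_p$ and $|\nu|\le r$.

For $\nu\in\mathcal N_p$ and $v\in\mathcal T_p$ put

$$Q_{p,\nu}(v)=|v|^2-\langle\nu,\mathrm{II}_p(v,v)\rangle .$$

If $p$ is nearest to $p+\nu$, then $Q_{p,\nu}\ge0$. Hence $\kappa(p):=\max_{|v|=1}|\mathrm{II}_p(v,v)|\le1/f(p)$.

**Splitting cone.** Let $\mathcal C_p(\beta)$ be the convex cone generated by the pairs $(\ell^2,\ell^2b)$ with $|\ell|=1$ and $|b|\le\beta$. It is closed, because its generators form a compact set on which the first component has trace one. We have $\kappa^*(p)\le\beta$ exactly when $(|\cdot|^2,\mathrm{II}_p)\in\mathcal C_p(\beta)$. The minimum defining $\kappa^*$ is attained, by Carathéodory's theorem and compactness.

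**Admissible sets.** Let $L$ be a compact subset of the normal bundle, containing the zero section, with fibers $L_p$. It is *admissible* if there is $t\in(0,1)$ such that, for every $p$:

- (A1) $p$ is a nearest point of $p+\nu/t$ for all $\nu\in L_p$;
- (A2) $\mathrm{II}_p$ has a splitting with $\langle b_i,\nu\rangle\le t$ for all $i$ and all $\nu\in L_p$.

We identify $L$ with the set of points $p+\nu$. Condition (A1) says that $2\langle\nu,q-p\rangle\le t|q-p|^2$ for $q\in\mathcal M$, so

$$|p+\nu-q|^2\ge|\nu|^2+(1-t)|q-p|^2. \tag{1}$$

**Local lemma** [11]. If each of finitely many events has probability at most $P$ and is independent of all but $\Delta$ others, and $eP(\Delta+1)\le1$, then with positive probability none occurs.

## 3 Construction

**LEMMA 1.** *Let $L$ be admissible. For all small $\varepsilon$ there is an $O(\varepsilon)$-approximation for which $L$ is clear. Its centers are $\Omega(\varepsilon)$ apart and lie within $O(\varepsilon^2)$ of $\mathcal M$.*

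Seen from $p+\nu$, the sample near $p$ is measured by the form $Q_{p,\nu}$. We need one triangulation that is weighted Delaunay for all these forms. A splitting writes them as positive combinations of the same squares. If each square is replaced by a piecewise linear interpolant, then changing $\nu$ changes the strength of each crease but not its position. The construction has four steps.

1. Choose the squares from one finite set of integer linear forms.
2. Triangulate $\mathbb R^d$ along their integer level sets.
3. Slice this triangulation with $\mathcal M/\varepsilon$, and take one weighted point for each vertex of the slice.
4. Pump the weights to break the remaining ties.

In Sections 4–7, constants depend on $\mathcal M$ and $L$ but not on $\varepsilon$.

## 4 Integer Directions

**LEMMA 2.** *There are a finite set $\mathcal A\subset\mathbb Z^d\setminus\{0\}$ containing the standard basis, and continuous $\alpha_a(p)\in\mathbb R$ and $\beta_a(p)\in\mathcal N_p$ for $a\in\mathcal A$, such that for $v\in\mathcal T_p$*

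$$|v|^2=\sum_a\alpha_a(p)\langle a,v\rangle^2,\qquad \mathrm{II}_p(v,v)=\sum_a\beta_a(p)\langle a,v\rangle^2,$$

*and $c_a:=\alpha_a(p)-\langle\nu,\beta_a(p)\rangle>0$ for all $(p,\nu)\in L$.*

*Proof.* Fix $t<t'<1$ and a small $\delta>0$. Take a splitting at $p_0$ as in (A2). Approximate each $\ell_i$ by a rational linear form on $\mathbb R^d$, and project each $b_i$ to the nearby normal spaces. Near $p_0$ the two identities hold with error less than $\delta$. Since $L$ is compact, we also have $\langle b_i,\nu\rangle\le t'$ there.

Clear denominators and apply a partition of unity. This gives a finite $\mathcal A$ and continuous $\alpha'_a\ge0$ and $\beta_a$ that satisfy the identities up to $\delta$, with $\langle\nu,\beta_a\rangle\le t'\alpha'_a$ on $L$.

Add to $\mathcal A$ the set $\mathcal A_0$ of vectors $e_i$ and $e_i\pm e_j$, $i<j$. Their squares span the quadratic forms on $\mathbb R^d$ and sum to $(2d-1)|v|^2$. Put

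$$\alpha_a=t'\alpha'_a+\delta'+\frac{1-t'}{2d-1}\,\mathbf 1_{a\in\mathcal A_0},$$

where $\delta'>0$ and $\delta'\sum_a|a|^2<\delta$. Now every $c_a$ is positive, those for $\mathcal A_0$ are at least $(1-t')/(2d-1)$, and the errors are $O(\delta)$.

Extend the errors to $\mathbb R^d$ by projecting to $\mathcal T_p$. Expand them in the squares from $\mathcal A_0$ by a fixed linear rule, and subtract. The identities become exact. Only the coefficients for $\mathcal A_0$ change, by $O(\delta)$, so positivity persists. ∎

By compactness, all $c_a$ lie in a fixed interval $[c_-,c_+]$ with $c_->0$.

## 5 Creased Functions

**LEMMA 3.** *There are a periodic triangulation $\mathcal K$ of $\mathbb R^d$ and constants $\gamma,\theta,C>0$ with the following property. Moving each vertex by at most $\gamma$ gives a triangulation $\mathcal K'$ with diameters at most $C$ and altitudes at least $1/C$. There are functions $\psi_0$ and $\psi_a$, $a\in\mathcal A$, bounded by $C$, such that for all $z_0\in\mathbb R^d$ and $c_a\in[c_-,c_+]$,*

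$$E(z)=\sum_a c_a\big(\langle a,z-z_0\rangle^2+\psi_a(z)\big)+\psi_0(z) \tag{2}$$

*is convex and is affine on each simplex of $\mathcal K'$. If $E_\sigma$ is its affine extension from a $d$-simplex $\sigma$, then $E(v)-E_\sigma(v)\ge\theta$ at every vertex $v\notin\sigma$.*

*Proof.* The hyperplanes $\langle a,z\rangle\in\mathbb Z$ cut $\mathbb R^d$ into polytopes, each inside a unit cube. Give their vertices small generic heights, periodic under $2\mathbb Z^d$. Triangulate each polytope by its lower hull. These triangulations agree on common faces and form $\mathcal K$. Let $\psi_0$ interpolate the heights.

Put $\psi_a(z)=\{u\}(1-\{u\})$, where $u=\langle a,z\rangle$ and braces denote the fractional part. Then $u^2+\psi_a$ is the linear interpolant of $u^2$ at the integers. Across a facet lying in one of the hyperplanes, the sum in (2) has slope jump at least $2c_-$. This dominates the jump of $\psi_0$ if the heights are small. Across any other facet only $\psi_0$ has a jump, and it is positive. By periodicity all jumps are bounded below by a positive constant.

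For small $\gamma$, the piecewise linear displacement has Lipschitz constant below $1/2$. So $\mathcal K'$ is a triangulation with the stated shape bounds. Let each moved vertex keep its values of $\psi_a$ and $\psi_0$. Extend these so that $\langle a,\cdot\rangle^2+\psi_a$ and $\psi_0$ are affine on the new simplices.

A jump depends continuously on the $c_a$ and on $d+2$ displacements. It does not depend on $z_0$ and is invariant under the periods. So the jumps stay bounded below for small $\gamma$, and $E$ is convex.

Finally, a vertex $v\notin\sigma$ lies a definite distance beyond some facet hyperplane of $\sigma$. If $\sigma'$ is the simplex across that facet, then $E(v)\ge E_{\sigma'}(v)\ge E_\sigma(v)+\theta$. ∎

## 6 Slicing

Let $\mathcal M'=\mathcal M/\varepsilon$. In a ball of fixed radius about any of its points, $\mathcal M'$ and its tangent flat are within $O(\varepsilon)$ of each other.

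**LEMMA 4.** *There is $\mu>0$ such that, for small $\varepsilon$, some $\mathcal K'$ has its $(m-1)$-skeleton at distance at least $\mu$ from $\mathcal M'$.*

*Proof.* We may assume $\gamma,\mu<1/2$. Move the vertices independently and uniformly in balls of radius $\gamma$. For each $(m-1)$-face of $\mathcal K$ within distance 1 of $\mathcal M'$, fix the tangent flat at a nearest point of $\mathcal M'$. The bad event is that the moved face comes within $2\mu$ of this flat.

Project along the flat. The vertices become $m$ independent, bounded random vectors in $\mathbb R^m$ with bounded densities. In the bad event their determinant is $O(\mu)$. The probability of this tends to zero uniformly with $\mu$. Each event shares vertices with boundedly many others, so the local lemma applies. ∎

Fix this $\mathcal K'$. An $m$-face $F$ is *active* if it is within $\sqrt\varepsilon$ of $\mathcal M'$. For each active face choose $z_F\in\mathcal M'$ within $\sqrt\varepsilon$ of $F$.

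**LEMMA 5.** *Fix $R$, and let $\varepsilon$ be small. Let $T$ be the tangent flat at $z_0\in\mathcal M'$. An $m$-face $F$ within distance $R$ of $z_0$ is active if and only if it meets $T$. In that case it meets $T$ in one point $\xi_F$, with $|\xi_F-z_F|=O(\sqrt\varepsilon)$ and all barycentric coordinates at least $\mu/2C$.*

*Proof.* The boundary of $F$ is at distance at least $\mu/2$ from $T$. A face that meets $T$ is clearly active.

If $F$ is active, a point $z\in F$ near $z_F$ is within $2\sqrt\varepsilon$ of $T$. Every ray from $z$ in $\operatorname{aff}F$ reaches $\partial F$ after length at most $C$. So projection along $T$, restricted to $\operatorname{aff}F$, has least singular value at least $\mu/4C$. Hence $\operatorname{aff}F$ meets $T$ in one point, within $O(\sqrt\varepsilon)$ of $z$. This point lies in $F$ because $z$ is at least $\mu/4$ from $\partial F$.

The distance from $\xi_F$ to a facet of $F$ is at least $\mu/2$, and at most $C$ times the opposite barycentric coordinate. ∎

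Near $z_0$, a vertex of a polytope $\sigma\cap T$ lies in a face of dimension at most $m$, so it is one of the $\xi_F$. Thus the $z_F$ are $O(1)$-dense in $\mathcal M'$. They are also $\Omega(1)$ apart, by the bound on barycentric coordinates.

Put $p_F=\varepsilon z_F$ and define the weighted points

$$s_F=p_F+\frac{\varepsilon^2}2\sum_a\beta_a(p_F)\psi_a(z_F),$$

$$w_F=\varepsilon^2\Big(W+\omega_F-\psi_0(z_F)-\sum_a\alpha_a(p_F)\psi_a(z_F)\Big).$$

The constant $W$ makes the weights nonnegative. The numbers $\omega_F\in[0,\eta_0]$, where $\eta_0=\theta\mu/(8(k+2)C)$, are chosen next.

## 7 Pumping

For each set of $k+2$ active faces $F_0,\dots,F_{k+1}$ of a common $d$-simplex, fix a unit vector $\lambda$ with

$$\sum_i\lambda_i=0,\qquad \sum_i\lambda_iz_{F_i}=O(\varepsilon).$$

An affine dependence among the projections to the tangent flat at $z_{F_0}$ will do.

**LEMMA 6.** *There are a constant $c>0$ and a choice of the $\omega_F$ such that $|\sum_i\lambda_i\omega_{F_i}|\ge c$ for every such set.*

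*Proof.* Choose the $\omega_F$ independently and uniformly. Each condition fails with probability at most $2c\sqrt{k+2}/\eta_0$ and shares variables with boundedly many others. Apply the local lemma. ∎

*Proof of Lemma 1.* Only clearness remains to be shown. Let $x=p+\nu\in L$ and $z_0=p/\varepsilon$. Let $T$ be the tangent flat at $z_0$, and let $E$ be the function (2) with the coefficients $c_a$ of $(p,\nu)$.

By (1), $\Pi_{s_F}(x)\ge|\nu|^2+(1-t)\varepsilon^2|z_F-z_0|^2-O(\varepsilon^2)$. Some nearby face has power at most $|\nu|^2+O(\varepsilon^2)$. So all members of $\tau(x)$ have $|z_F-z_0|=O(1)$. Likewise $E(z)\ge c_-|z-z_0|^2-O(1)$ and $E(z_0)=O(1)$. So $E$ attains its minimum over $T$ at some $\xi_F$ with $|\xi_F-z_0|=O(1)$.

For faces in this range, Taylor expansion gives

$$|x-p_F|^2=|\nu|^2+\varepsilon^2Q_{p,\nu}(\xi_F-z_0)+o(\varepsilon^2).$$

Moving from $p_F$ to $s_F$ adds $-\varepsilon^2\sum_a\langle\nu,\beta_a(p)\rangle\psi_a(z_F)+o(\varepsilon^2)$. The functions $E$ and $\psi_a$ are uniformly Lipschitz near $z_0$. Subtracting $w_F$ and using Lemma 2, we obtain, uniformly in $x$,

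$$\Pi_{s_F}(x)=|\nu|^2+\varepsilon^2\big(E(\xi_F)-W-\omega_F+o(1)\big). \tag{3}$$

Suppose that $k+2$ faces $F_i$ give members of $\tau(x)$. By (3), $E(\xi_{F_i})\le\min_TE+2\eta_0$. Let $\sigma$ be a $d$-simplex containing the centroid $\bar\xi\in T$ of the $\xi_{F_i}$. Then

$$\sum_i(E-E_\sigma)(\xi_{F_i})=\sum_iE(\xi_{F_i})-(k+2)E(\bar\xi)\le\frac{\theta\mu}{4C}.$$

Every term on the left is nonnegative. If $F_i$ had a vertex outside $\sigma$, its term would be at least $\theta\mu/2C$, by Lemmas 3 and 5. So all the $F_i$ are faces of $\sigma$.

Since $E$ is affine on $\sigma$, the vector $\lambda$ of these faces satisfies $\sum_i\lambda_iE(\xi_{F_i})=O(\sqrt\varepsilon)$. The $k+2$ powers are equal, so (3) gives $\sum_i\lambda_i\omega_{F_i}=o(1)$. This contradicts Lemma 6. ∎

## 8 Normal Rigidity

In Sections 8–10, $\hat S_n$ is a sequence of $\varepsilon_n$-approximations with $\varepsilon_n\to0$ and clearance at least $r>0$. We show that the triangulation seen from a point cannot change as the point moves in a normal direction.

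Put a point $p\in\mathcal M$ at the origin, and write $s=s_T+s_N$ according to $\mathcal T_p\oplus\mathcal N_p$. Near $p$, the manifold is a graph $q(\xi)=\xi+\varphi(\xi)$. Define

$$h(\xi)=\tfrac12|q(\xi)|^2,\qquad G_\nu=h-\langle\nu,\varphi\rangle,\qquad h_s=\tfrac12(|s|^2-w_s).$$

**LEMMA 7.** *Let $0<r'<\min\{r,\operatorname{rch}(\mathcal M)\}$, and let $D\subset\mathcal T_p$ be a sufficiently small open ball about $0$. For large $n$ there is a pure $k$-complex $\Delta_n$, with vertices in $\hat S_n$, that projects injectively to $\mathcal T_p$ and covers $D$. Let $h_n$ and $\varphi_n$ interpolate $h_s$ and $s_N$ on its projection. For all $\nu\in\mathcal N_p$ with $|\nu|\le r'$:*

(i) *$h_n-\langle\nu,\varphi_n\rangle$ is convex on $D$. Also $h_n\to h$ and $\varphi_n\to\varphi$ uniformly on $D$, together with their gradients.*

(ii) *If $y_\sigma(\nu)$ is the gradient of $h_n-\langle\nu,\varphi_n\rangle$ on a $k$-simplex $\sigma$, then $\tau(y_\sigma(\nu)+\nu)=\sigma$.*

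(iii) *If $y\in\mathcal T_p$ and $\tau(y+\nu)$ projects into $D$, then $\tau(y+\nu)\in\Delta_n$.*

*Proof.* The set $\tau(y+\nu)$ consists of the minimizers of $h_s-\langle\nu,s_N\rangle-\langle y,s_T\rangle$. Consider the lower convex envelope

$$g_{n,\nu}(\xi)=\min\sum_s\lambda_s\big(h_s-\langle\nu,s_N\rangle\big), \tag{4}$$

taken over probability vectors $\lambda$ with $\sum_s\lambda_ss_T=\xi$. By linear programming duality, $y$ is a subgradient at $\xi$ exactly when some feasible $\lambda$ is supported on $\tau(y+\nu)$. The optimal vectors are then exactly those so supported.

For small $\xi$, the point $x=\nabla G_\nu(\xi)+\nu$ lies on the normal space through $q(\xi)$, at distance less than the reach. So $q(\xi)$ is its nearest point, and

$$h_s-\langle x,s\rangle\ge h(\xi)-\langle x,q(\xi)\rangle-O(\varepsilon_n)\quad\text{for all }s .$$

Averaging gives $g_{n,\nu}(\xi)\ge G_\nu(\xi)-O(\varepsilon_n)$. Conversely, $\xi$ is a convex combination of projections of centers within $O(\varepsilon_n)$ of $q(\xi)$. So $g_{n,\nu}\to G_\nu$ near $0$, uniformly in $\xi$ and $\nu$.

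By convexity the subgradients converge uniformly on a smaller ball $D$. Since $\nabla G_\nu(0)=0$, we can take $D$ so small that $|y+\nu|<r$ for every subgradient $y$ at a point of $D$.

Given $\xi\in D$, let $y$ be the gradient on a $k$-dimensional linearity cell containing $\xi$. The projection of $\tau(y+\nu)$ affinely spans $\mathcal T_p$, and clearance allows it at most $k+1$ members. So the projected points are affinely independent, and (4) has a unique optimal $\lambda$.

The feasible polytope in (4) does not depend on $\nu$. A unique optimum of a linear program persists under small changes of the objective. The ball $|\nu|\le r'$ is connected, so *the optimal $\lambda$ does not depend on $\nu$*.

Hence the linearity cells meeting $D$ are the same simplices for every $\nu$. They form $\Delta_n$, and $g_{n,\nu}=h_n-\langle\nu,\varphi_n\rangle$ on $D$. This gives (i) and (ii). For (iii), the uniform vector on $\tau(y+\nu)$ is optimal at its own barycenter, so it is supported on a simplex of $\Delta_n$. ∎

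## 9 Upper Bound

**LEMMA 8.** *We have $r\le\operatorname{rch}(\mathcal M)$, and $r\kappa^*(p)\le1$ for all $p$.*

*Proof.* Apply Lemma 7 with a small $r'$, and choose a $k$-simplex $\sigma_n$ whose projection contains $0$. The affine maps $y_{\sigma_n}$ tend to zero, and the vertices of $\sigma_n$ tend to $p$ by localization.

These vertices have equal power on the whole flat $\{y_{\sigma_n}(\nu)+\nu:\nu\in\mathcal N_p\}$. The part of the flat where $\tau=\sigma_n$ is relatively open, and at least $k+2$ cells meet at each of its boundary points. So for fixed $|\nu|<r$ and large $n$, this part contains $y_{\sigma_n}(\nu)+\nu$. By localization, $p$ is nearest to $p+\nu$. As $p$ is arbitrary, $r\le\operatorname{rch}(\mathcal M)$.

Now take any $r'<r$. Across a $(k-1)$-face $F$ of $\Delta_n$, with unit conormal $\ell_F$, the derivative of $(h_n,\varphi_n)$ jumps by $(\alpha_F,\beta_F)\ell_F$. Lemma 7(i) gives $\alpha_F\ge r'|\beta_F|$. So for smooth $\chi\ge0$ with compact support in $D$,

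$$\int(h_n,\varphi_n)\,\nabla^2\chi=\sum_F\Big(\int_F\chi\Big)\big(\alpha_F\ell_F^2,\ \beta_F\ell_F^2\big)\in\mathcal C_p(1/r').$$

Let $n\to\infty$, and then let $\chi$ concentrate at $0$ with integral one. The left side tends to $(\nabla^2h,\nabla^2\varphi)(0)=(|\cdot|^2,\mathrm{II}_p)$. The cone is closed, so $\kappa^*(p)\le1/r'$. ∎

*Proof of Theorem 1.1.* Lemma 8 is the upper bound. If $r$ is less than the stated minimum, the normal balls of radius $r$ form an admissible set. Lemma 1 then gives the lower bound, and its separation bound gives the number of points. ∎

## 10 Reconstruction

*Proof of Theorem 1.4.* It suffices to prove the claims for large $n$ along any sequence as in Section 8. By Lemma 8, $r\le\operatorname{rch}(\mathcal M)$. Let $U$ be the closed $r'$-neighborhood. Apply Lemma 7, with a radius $r''\in(r',r)$, in finitely many small charts whose half-size balls cover $\mathcal M$.

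For $x\in U$, the members of $\tau(x)$ are uniformly close to $\pi(x)$. If $\pi(x)$ lies in a chart, the normal coordinate of $x$ has length at most $r''$. By Lemma 7(iii), every simplex of $\operatorname{Del}_U\hat S_n$ near the inner part of the chart belongs to $\Delta_n$.

Conversely, let $\sigma$ be a $k$-simplex of $\Delta_n$. Since $y_\sigma$ is uniformly small, $\nu\mapsto\varphi(y_\sigma(\nu))$ maps the ball $|\nu|\le r''$ into itself. At a fixed point, $y_\sigma(\nu)+\nu\in\mathcal M$. So $\sigma\in\operatorname{Del}_{\mathcal M}\hat S_n$ by Lemma 7(ii).

Thus the two complexes coincide, and locally they are the graph of $\varphi_n$. This proves embeddedness and the claim on angles. In each chart, $\xi\mapsto q^{-1}\pi(\xi+\varphi_n(\xi))$ has derivative $I+o(1)$, so it is injective and open. Two points of the complex with the same image under $\pi$ lie in one chart. Hence $\pi$ is injective on the complex. Its image is open and closed, and meets every component of $\mathcal M$. ∎

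## 11 Splitting Curvature

Fix $p$, and let $A_1,\dots,A_m$ be the shape operators of an orthonormal normal basis $n_1,\dots,n_m$.

**LEMMA 9.** *We have $\kappa^*\le\kappa\min\{m,(k+2)/2\}$ and $k\,\kappa\,\kappa^*\ge\sum_j\operatorname{tr}A_j^2$.*

*Proof.* The form $\mathrm{II}$ is the average of the $m$ forms $m\langle A_jv,v\rangle n_j$. Diagonalizing each of them gives $\kappa^*\le m\kappa$.

For the other upper bound, assume $\kappa=1$ and put $\beta=(k+2)/2$. If $\kappa^*>\beta$, separate $(|\cdot|^2,\mathrm{II})$ from $\mathcal C_p(\beta)$. This gives symmetric matrices $B_0,\dots,B_m$ with

$$\langle B_0v,v\rangle\ge\beta\Big(\sum_{j\ge1}\langle B_jv,v\rangle^2\Big)^{1/2},\qquad \operatorname{tr}B_0<\sum_{j\ge1}\operatorname{tr}A_jB_j .$$

We may take $B_0$ positive definite. Put $H=B_0^{1/2}$, so that $2\operatorname{tr}H^2+(\operatorname{tr}H)^2\le2\beta\operatorname{tr}B_0$.

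For a centered Gaussian vector $v$ of covariance $\Sigma$ and a symmetric matrix $Y$,

$$\mathbb E\langle Yv,v\rangle^2=2\operatorname{tr}\big((Y\Sigma)^2\big)+(\operatorname{tr}Y\Sigma)^2 .$$

Average $\sum_j\langle A_jv,v\rangle^2\le|v|^4$ with $\Sigma=H$. Average the square of the first separation inequality with $\Sigma=H^{-1}$. In the Frobenius norm we get

$$\sum_{j\ge1}\|H^{1/2}A_jH^{1/2}\|^2\le\beta\operatorname{tr}B_0,\qquad \sum_{j\ge1}\|H^{-1/2}B_jH^{-1/2}\|^2\le\beta^{-1}\operatorname{tr}B_0 .$$

Cauchy–Schwarz gives $\sum_j\operatorname{tr}A_jB_j\le\operatorname{tr}B_0$, a contradiction.

For the lower bound, take an optimal splitting with $\ell_i=\langle u_i,\cdot\rangle$. Then $\sum_i|u_i|^2=k$ and

$$\sum_j\operatorname{tr}A_j^2=\sum_i\langle b_i,\mathrm{II}(u_i,u_i)\rangle\le k\,\kappa\,\kappa^* .\qquad∎$$

*Proof of Theorem 1.2.* (i) Lemma 9 gives $\kappa^*(p)\le1/(c^*f(p))$, and $c^*\le1$. So the set is admissible, and Lemma 1 applies.

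(ii) Write $\mathbb R^d=T\oplus N$ with $T=\mathbb R^k$, and regard the traceless symmetric $k\times k$ matrices as a subspace of $N$. Let

$$B(v,v)=\sqrt{\tfrac k{k-1}}\Big(vv^{\mathsf T}-\tfrac{|v|^2}kI\Big).$$

This form has $\kappa=1$ and $\sum_j\operatorname{tr}A_j^2=k(k+2)/2$.

Choose a cutoff $0\le\chi\le1$ on $T$, equal to 1 near $0$ and supported in $|\xi|<\delta$, with $|\xi||\nabla\chi|+|\xi|^2|\nabla^2\chi|\le\delta$. A slowly varying function of $\log|\xi|$ has these properties. The diffeomorphism

$$\Psi(x)=x+\tfrac12\chi(x_T)B(x_T,x_T)$$

satisfies $D\Psi=I+O(\delta)$ and $|D^2\Psi(v,v)|\le(1+O(\delta))|v|^2$. Let $\mathcal M$ be the image of a round $k$-sphere of radius $1/\delta$ tangent to $T$ at $0$.

Taylor's formula gives $\operatorname{dist}(q-p,\mathcal T_p)\le(1+O(\delta))|q-p|^2/2$ on $\mathcal M$. So $\operatorname{rch}(\mathcal M)\ge1-O(\delta)$. At the origin $\mathrm{II}=B+O(\delta)$, so Lemma 9 and Theorem 1.1 give $\rho(\mathcal M)\le2/(k+2)+O(\delta)$. Together with (i), this proves (ii).

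(iii) The vectors $x-\pi(x)$, for $x$ in the given set, form a compact subset of the normal bundle. Add the zero section. Each normal segment can be prolonged by a fixed length before it meets the medial axis, so (A1) holds. A common orthonormal eigenbasis $u_i$ gives a splitting with $b_i=\mathrm{II}(u_i,u_i)$. Then (A2) follows from $Q_{p,\nu/t}\ge0$, and Lemma 1 applies.

(iv) Identify $\mathcal N_p$ with $\mathbb C$ and put $Z=A_1+\mathrm iA_2$. A splitting exhibits $Z$ as a compression of the diagonal matrix $(b_i)$, so $\|Z\|\le\kappa^*$.

Conversely, suppose $\|Z\|\le1$. The Takagi factorization is $Z=U\Sigma U^{\mathsf T}$, with $U$ unitary and $\Sigma$ diagonal with entries in $[0,1]$. Such a $\Sigma$ is the average of two diagonal unitaries, so $Z$ is the average of two symmetric unitaries. The real and imaginary parts of a symmetric unitary commute. Hence it is diagonal in a real orthonormal basis, with entries of modulus one. Averaging the two resulting splittings gives $\kappa^*\le1$. ∎

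## 12 Samples on a Surface

Let $k=2$. A *triangle cone* is an open set of forms $\{t_1\ell_1^2+t_2\ell_2^2+t_3\ell_3^2:t_i>0\}$, where the $\ell_i$ are pairwise independent. The *standard cone* has $(\ell_1,\ell_2,\ell_3)=(X,Y,X+Y)$; it is the classical cone of Selling reduction. Let $L$ be one of the admissible sets in Theorem 1.3. Thus either its fibers are balls, or the shape operators commute.

**LEMMA 10.** *For each $p$, the forms $Q_{p,\nu}$, $\nu\in L_p$, lie in one triangle cone.*

*Proof.* Represent $(1+x)X^2+2yXY+(1-x)Y^2$ and its positive multiples by the point $(x,y)$. Positive definite forms fill the open unit disk. Squares fill its boundary, and triangle cones become the interiors of inscribed triangles. Linear changes of variables act as the projective automorphisms of the disk.

An ellipse $\{(ax_1,bx_2):|x|\le1\}$, with $a,b\ge0$ and $a+b<1$, lies inside such a triangle. Indeed, enlarge both semiaxes until $a+b=1$. The triangle with vertices $(0,1)$ and $(\pm\sqrt{1-b^2},-b)$ then circumscribes the ellipse. This settles the commuting case, where the forms lie on a compact segment of a diameter.

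Now let $L_p$ be a ball of radius $r$. The cone $\mathcal Q$ generated by our forms is the image of the Lorentz cone $\{|\nu|\le r\nu_0\}$ under

$$(\nu_0,\nu)\mapsto\nu_0|\cdot|^2-\langle\nu,\mathrm{II}\rangle .$$

By (A1) the kernel meets the Lorentz cone only at $0$. Therefore the Lorentz-orthogonal projection along the kernel maps that cone into itself. So $\mathcal Q$ is linearly isomorphic to the section of the Lorentz cone orthogonal to the kernel, and it is represented by an ellipse, a segment or a point.

Restrict the coefficients $\nu_0-\langle b_i,\nu\rangle$ from (A2) to this section. We get linear functionals $c_i$, positive on $\mathcal Q\setminus\{0\}$, with $Q=\sum_ic_i(Q)\ell_i^2$ for $Q\in\mathcal Q$.

A change of variables puts $\mathcal Q$ in the centered position $\{(ax_1,bx_2):|x|\le1\}$. This is clear for a segment or a point. For an ellipse, the quadratic form defining the disk is positive on the nonzero null vectors of the form defining the ellipse. By Finsler's theorem [13], some combination of the two is then definite, so they can be diagonalized simultaneously.

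Let $u_i$ be the boundary point representing $\ell_i^2$. The decomposition now reads

$$(1,ax_1,bx_2)=\sum_im_i\big(1+\langle y_i,x\rangle\big)(1,u_i),\qquad m_i>0,\quad|y_i|<1 .$$

Comparing coefficients gives $\sum_im_i=1$ and $a+b=\sum_im_i\langle y_i,u_i\rangle<1$. ∎

**LEMMA 11.** *Let $\Delta$ be a lattice triangle and $N$ a positive integer. There is a triangulation of $N\Delta$, using all its lattice points, on which the interpolant of every form in the standard cone has a strictly convex crease at each interior edge. Its triangles have area $1/2$ and diameter bounded independently of $N$.*

*Proof.* Let $Q$ be in the cone and let $u,v$ be a lattice basis. For $i\ne j$, the integers $\ell_i(u)\ell_j(v)$ and $\ell_j(u)\ell_i(v)$ differ by one, so their product is nonnegative. Hence no two of the numbers $\ell_i(u)\ell_i(v)$ have opposite signs. At most two of them vanish, so $Q(u,v)\ne0$.

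Take a Delaunay triangulation for one form $Q_0$ in the cone. It uses every lattice point, so its triangles have area $1/2$. After translation, an interior edge joins $0$ to $u$, and its opposite vertices are $v$ and $ju-v$ for an integer $j$. Its crease has the sign of

$$Q(v)+Q(ju-v)-jQ(u)=\tfrac12Q(2v-ju)+\tfrac12j(j-2)Q(u).$$

This is positive if $j\ne1$. If $j=1$ it equals $-2Q(v,u-v)$. That quantity never vanishes on the cone and is nonnegative at $Q_0$, so it too is positive.

Finally, $N\Delta$ is tiled by translates of $\pm\Delta$. So the lower envelope of the lifted lattice points exceeds $Q_0$ by at most a constant independent of $N$. At the midpoint of an edge $u$ the excess is $Q_0(u)/4$, which bounds $u$. ∎

**LEMMA 12.** *There is a smooth triangulation of $\mathcal M$ with the following properties.*

(i) *Each closed triangle $\sigma$ is parametrized by a lattice triangle $\Delta_\sigma$ with primitive edge vectors, and all $Q_{p,\nu}$ with $p\in\sigma$, $\nu\in L_p$ pull back into the standard cone. The parametrizations agree affinely along edges.*

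(ii) *There is a continuous $\zeta:\mathcal M\to\mathbb R$, smooth on each closed triangle, whose transverse derivative has a strictly positive jump along every closed edge.*

*Proof.* Start with any smooth triangulation [15]. By Lemma 10, openness of triangle cones and compactness of $L$, repeated midpoint subdivision lets one triangle cone serve each triangle. A linear change of coordinates makes this cone standard.

Let $B$ be the matrix whose columns are two edge vectors from one vertex in these coordinates. The requirement on $B$ is open and invariant under scaling. So we may take $B$ integral, with $\det(e,Be)\ne0$ for $e=e_1,\ e_2,\ e_1-e_2$. Replace $B$ by $nB+I$, where $n$ is a large multiple of these three determinants. A common divisor of the coordinates of $(nB+I)e$ divides $\det(e,Be)$, hence $n$, hence $e$. So the three edge vectors are primitive.

For (ii), near a vertex take the function that is affine in each triangle's parameters and has unit derivative along each edge at that vertex. Its differential there is the gauge of a polygon inscribed in the unit circle. So its jumps are positive at the vertex, and also nearby. Near an interior point of an edge take the absolute value of a defining function, and elsewhere take zero. A smooth partition of unity averages the jumps, so it combines these functions into $\zeta$. ∎

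*Proof of Theorem 1.3.* Put $\varepsilon=1/N$. Subdivide each $\Delta_\sigma$ by the triangulation of Lemma 11, scaled by $\varepsilon$. Primitivity means that every coarse edge is cut into $N$ equal parts from both sides. We obtain a triangulation of $\mathcal M$ whose triangles have size $\Theta(\varepsilon)$ and bounded shape. Give its vertices the weights

$$w_s=\Gamma\varepsilon\,(\max\zeta-\zeta(s)),$$

where $\Gamma$ is a constant fixed below.

Let $x=p+\nu\in L$. The members of $\tau(x)$ minimize

$$E(s)=\frac{|x-s|^2-|\nu|^2}{\varepsilon^2}+\Gamma\,\frac{\zeta(s)-\zeta(p)}\varepsilon .$$

By (1) and the Lipschitz continuity of $\zeta$, they lie within $R\varepsilon$ of $p$, where $R$ depends on $\Gamma$ but not on $N$. Let $\xi_s$ be the projection of $(s-p)/\varepsilon$ to $\mathcal T_p$.

For large $N$, the nearby triangles, drawn straight on the points $\xi_s$, triangulate a region containing the disk of radius $2R$. Indeed, the projected parametrization is bi-Lipschitz, and linear interpolation changes it by a map with Lipschitz constant $O(\varepsilon)$. In this region the first term of $E(s)$ is $Q_{p,\nu}(\xi_s)+o(1)$.

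Take an edge $s_1s_2$ with opposite vertices $s_3,s_4$. Let $\lambda$ be the affine dependence of the four points $\xi_{s_i}$, normalized by $\lambda_3+\lambda_4=2$. It is bounded, and $\lambda_3,\lambda_4$ are bounded below by a positive constant. These bounds do not depend on $\Gamma$ or $R$ when $N$ is large. We show that $\sum_i\lambda_iE(s_i)>0$.

*Case 1: the edge is interior to a coarse triangle.* Up to $o(1)$, the form $Q_{p,\nu}$ pulls back into a fixed compact subset of the standard cone. Only finitely many lattice quadrilaterals occur, up to translation. By Lemma 11, $\sum_i\lambda_iQ_{p,\nu}(\xi_{s_i})$ is at least a positive constant. Since $\zeta$ is smooth on the coarse triangle, $\sum_i\lambda_i\zeta(s_i)=O(\varepsilon^2)$, which contributes $o(1)$.

*Case 2: the edge lies on a coarse edge.* Extend $\zeta$ smoothly from the side of $s_3$ to a function $\tilde\zeta$. Then

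$$\sum_i\lambda_i\zeta(s_i)=\lambda_4(\zeta-\tilde\zeta)(s_4)+O(\varepsilon^2)\ge c_1\varepsilon,$$

by the positive jump. Also $\sum_i\lambda_iQ_{p,\nu}(\xi_{s_i})\ge-C_1$. The positive constants $c_1,C_1$ do not depend on $\Gamma$ or $R$. Fix $\Gamma>2C_1/c_1$.

So for large $N$, the interpolant of $E$ is convex on the disk and has a strict crease at every edge. Its minimizers form a face of one triangle. Hence $|\tau(x)|\le3$, and $L$ is clear.

On the compact set $L$, the fourth smallest power exceeds the smallest by a positive margin. If $S$ is dense enough, we can therefore replace the vertices by distinct nearby points of $S$, keeping their weights. Add $\varepsilon$ to these weights, and give weight zero to the rest of $S$.

At $x=p+\nu\in L$, some chosen point has power at most $|\nu|^2+O(\varepsilon^2)-\varepsilon<|\nu|^2$. Every other point has power at least $|\nu|^2$. So $L$ remains clear. All squared radii are $O(\varepsilon)$, which is below $\eta^2$ for large $N$. ∎

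## 13 Limitations

**Exact samples.** The upper bound applies in every dimension to samples on $\mathcal M$, including those of [9]. We have matched it with such samples only for $k=2$. For $k\ge3$, we do not know whether the $O(\varepsilon^2)$ normal offsets can be removed, even for hypersurfaces.

**Size of the weights.** Our radii tend to zero, but we do not prove that they are a small fraction of the nearest neighbor distance, as the weight property of [9] requires. That restriction, or the demand that every given point remain a vertex, may lower the attainable clearance.

**Algorithms.** Both constructions use $\mathcal M$ and its second fundamental form. We give no algorithm that finds such weights from the sample alone.

## References

[1] L. Ambrosio, C. Brena and S. Conti. Functions with bounded Hessian–Schatten variation: density, variational and extremality properties. arXiv:2302.12554.

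[2] N. Amenta and M. Bern. Surface reconstruction by Voronoi filtering. *Discrete Comput. Geom.* 22 (1999).

[3] N. Amenta, S. Choi and R. K. Kolluri. The power crust, unions of balls, and the medial axis transform. *Comput. Geom.* 19 (2001).

[4] D. Attali, M. Clémot, B. B. Dornelas and A. Lieutier. When alpha-complexes collapse onto codimension-1 submanifolds. arXiv:2411.10388.

[5] J.-D. Boissonnat, R. Dyer and A. Ghosh. Delaunay triangulation of manifolds. *Found. Comput. Math.* 18 (2018).

[6] J.-D. Boissonnat, R. Dyer and A. Ghosh. A probabilistic approach to reducing algebraic complexity of Delaunay triangulations. *Proc. European Sympos. Algorithms* (2015).

[7] J.-D. Boissonnat and A. Ghosh. Manifold reconstruction using tangential Delaunay complexes. *Discrete Comput. Geom.* 51 (2014).

[8] S.-W. Cheng, T. K. Dey, H. Edelsbrunner, M. A. Facello and S.-H. Teng. Sliver exudation. *J. ACM* 47 (2000).

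[9] S.-W. Cheng, T. K. Dey and E. A. Ramos. Manifold reconstruction from point samples. *Proc. 16th ACM-SIAM Sympos. Discrete Algorithms* (2005), 1018–1027.

[10] K. R. Davidson, A. Dor-On, O. M. Shalit and B. Solel. Dilations, inclusions of matrix convex sets, and completely positive maps. arXiv:1601.07993.

[11] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, North-Holland, 1975.

[12] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93 (1959).

[13] P. Finsler. Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. *Comment. Math. Helv.* 9 (1937).

[14] J. W. Helton, I. Klep, S. McCullough and M. Schweighofer. Dilations, linear matrix inequalities, the matrix cube problem and beta distributions. *Mem. Amer. Math. Soc.* 257 (2019).

[15] J. R. Munkres. *Elementary Differential Topology*. Princeton University Press, 1966.

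[16] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60 (1954).

[17] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39 (2008).

[18] S. Y. Oudot. On the topology of the restricted Delaunay triangulation and witness complex in higher dimensions. arXiv:0803.1296.

[19] H. Whitney. *Geometric Integration Theory*. Princeton University Press, 1957.
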